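\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for an explicit extragradient algorithm
on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Fan, Tan and Li that an
extragradient algorithm with adaptive stepsizes converges for pseudomonotone
equilibrium problems on Hadamard manifolds. The proof uses distances only. One
inequality, obtained by adding the growth estimates of the two subproblems,
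bounds the iterates, identifies their cluster points and forces convergence.
It also gives the $R$-linear rate for strongly pseudomonotone bifunctions.
No tangent vectors, subdifferentials or auxiliary convergence lemmas are needed.
\end{abstract}

\section{Introduction}

Fix a nonempty closed convex set $C$ in a Hadamard manifold $\M$ with distance
$d$, and a bifunction $f:C\times C\to\R$ that vanishes on the diagonal. The
equilibrium problem asks for a point $x^*\in C$ with
\begin{equation}\label{EP}
f(x^*,y)\ge 0,\quad\forall y\in C. \tag{EP}
\end{equation}
Its solutions form the set $EP(f,C)$. In linear spaces the problem goes back to
Ky Fan \cite{Fan} and to Blum and Oettli \cite{BO}. The version on manifolds is
due to Colao et al.\ \cite{CLMM}.

Korpelevich's extragradient method \cite{Kor} was adapted to equilibrium
problems in \cite{FA,QMN}, and to Hadamard manifolds in \cite{CSS}. Each
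iteration solves two convex subproblems:
\begin{equation}\label{steps}
\left\{
\begin{aligned}
y_n&=\arg\min_{y\in C}\Big\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\},\\
x_{n+1}&=\arg\min_{y\in C}\Big\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\}.
\end{aligned}
\right.
\end{equation}

In 2019, Hieu, Quy and Vy \cite{HQV}, working in Hilbert spaces, gave a rule
that computes $\lambda_{n+1}$ from the current iterates. In 2020, Fan, Tan and
Li \cite[Theorem 1]{FTL} showed that \eqref{steps} with this rule converges on
Hadamard manifolds; see also Ansari and Islam \cite{AI}. The proof in
\cite{FTL} writes the optimality conditions of \eqref{steps} in tangent spaces,
returns to distances by triangle comparison, and ends with a lemma on Fej\'er
sequences. Recent work on related algorithms takes the same route \cite{SGR}.

The other closest works are set in Hadamard spaces, where the arguments are
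metric. Khatibzadeh and Mohebbi \cite{KM19} studied the extragradient method
there. Semenov and Vedel \cite{SV} proved weak convergence of adaptive versions
for pseudomonotone bifunctions of Lipschitz type.

Our aim is a shorter proof of the theorem of Fan, Tan and Li. We estimate the
subproblems by the strong convexity of $d^2$, as in the metric setting, and we
keep the test point arbitrary, as in \cite{FTL}. The first choice removes the
tangent-space calculus, and the second removes any separate estimate for the
cluster points. What is left is one addition of two inequalities and one passage
to the limit. The ingredients are known: the addition is the usual extragradient
estimate (compare \cite{Nem,QMN}), and the ending is the usual Fej\'er argument.
The contribution is the reduction of the whole proof to these steps.

Section 2 contains the definitions and the only lemma. Section 3 proves the
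convergence theorem and compares the proof with earlier ones. Section 4 derives
the linear rate. Section 5 gives two examples, and Section 6 closes with some
remarks.

\section{Preliminaries}

Throughout, $\M$ is a Hadamard manifold, that is, a finite dimensional
Riemannian manifold which is complete, simply connected and of nonpositive
sectional curvature. We use only the following textbook facts about it.

\begin{proposition}[\cite{BH,Bac}]\label{geometry}
Closed bounded subsets of $\M$ are compact. Any $z,y\in\M$ are joined by a
unique geodesic $\sigma:[0,1]\to\M$ with $\sigma(0)=z$ and $\sigma(1)=y$. It
satisfies $d(z,\sigma(t))=t\,d(z,y)$ and, for all $x\in\M$ and $t\in[0,1]$,
\begin{equation}\label{CN}
d^2(x,\sigma(t))\le(1-t)d^2(x,z)+t\,d^2(x,y)-t(1-t)d^2(z,y).
\end{equation}
\end{proposition}

\begin{definition}
A set $C\subset\M$ is convex if it contains every geodesic
$\sigma:[0,1]\to\M$ whose endpoints lie in $C$. A function $g:C\to\R$ is convex
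if $g\circ\sigma$ is convex for every such $\sigma$.
\end{definition}

\begin{definition}
A bifunction $f:C\times C\to\R$ is called
\begin{itemize}
\item[(i)] pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(ii)] strongly pseudomonotone if there is $\rho>0$ for which
$f(x,y)\ge0$ implies $f(y,x)\le-\rho\,d^2(x,y)$;
\item[(iii)] of Lipschitz type if there are $\gamma_1,\gamma_2>0$ with
\[
f(x,z)-f(x,y)-f(y,z)\le\gamma_1d^2(x,y)+\gamma_2d^2(y,z),
\quad\forall x,y,z\in C.
\]
\end{itemize}
\end{definition}

The next lemma is the standard growth estimate for a proximal step (see, e.g.,
\cite{AGS,Bac}). We prove it in full, including the existence of the minimizer.

\begin{lemma}\label{growth}
Let $C\subset\M$ be closed and convex, let $g:C\to\R$ be convex and lower
semicontinuous, and let $x\in C$ and $b>0$. Then $h=g+b\,d^2(x,\cdot)$ has
compact sublevel sets and a unique minimizer $z\in C$, and
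\begin{equation}\label{three}
h(z)+b\,d^2(z,y)\le h(y),\quad\forall y\in C.
\end{equation}
\end{lemma}

\begin{proof}
On the compact set $\{y\in C:d(x,y)\le1\}$ we have $g\ge g(x)-m$ for some $m$.
Convexity along the geodesic from $x$ to $y$ then gives
$g(y)\ge g(x)-m\,d(x,y)$ whenever $d(x,y)\ge1$. So the sublevel sets of $h$,
which are closed, are bounded and hence compact, and a minimizer $z$ exists.

Let $\sigma$ be the geodesic from $z$ to $y\in C$. By \eqref{CN} and the
convexity of $g$,
\[
0\le\frac{h(\sigma(t))-h(z)}{t}\le h(y)-h(z)-b(1-t)d^2(z,y),\quad 0<t\le1.
\]
Letting $t\to0$ gives \eqref{three}, which also shows that $z$ is unique.
\end{proof}

\section{The explicit extragradient algorithm and its convergence}

Let $C\subset\M$ be nonempty, closed and convex. The hypotheses of \cite{FTL}
on $f:C\times C\to\R$ are the following:
\begin{itemize}
\item[(C1)] $f$ is pseudomonotone and vanishes on the diagonal;
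\item[(C2)] $f$ is of Lipschitz type;
\item[(C3)] each function $f(x,\cdot)$ is convex and lower semicontinuous;
\item[(C4)] each function $f(\cdot,y)$ is upper semicontinuous.
\end{itemize}
In \cite{FTL}, (C4) is stated for weakly convergent sequences; we need it only
for convergent ones. The proof there also chooses a point of $EP(f,C)$, and so
assumes tacitly that this set is nonempty. We state this assumption explicitly.
It loses nothing, since the conclusion implies it, and it cannot be omitted
(Example \ref{ex1}).

\begin{algorithm}[\cite{HQV,FTL}]\label{alg}\leavevmode

\noindent\textbf{Initialization:} Take $x_0\in C$, $\lambda_0>0$ and
$\mu\in(0,1)$.

\noindent\textbf{Iterative steps:} Obtain $y_n$ and $x_{n+1}$ from
\eqref{steps}. With
\[
s_n=d^2(x_n,y_n)+d^2(y_n,x_{n+1}),\qquad
\Delta_n=f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1}),
\]
put $\lambda_{n+1}=\min\{\lambda_n,\ \mu s_n/(2\Delta_n)\}$ if $\Delta_n>0$,
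and $\lambda_{n+1}=\lambda_n$ otherwise.

\noindent\textbf{Stopping criterion:} Stop when $y_n=x_n$.
\end{algorithm}

\begin{remark}\label{stepsize}
Put $\beta_n=1/(2\lambda_n)$ and $\gamma=\max\{\gamma_1,\gamma_2\}$. By (C2),
$\Delta_n\le\gamma s_n$. The stepsize rule says that $\beta_{n+1}$ is the least
$b\ge\beta_n$ with $\Delta_n\le\mu b s_n$. Hence $\{\beta_n\}$ is nondecreasing
and bounded by $\max\{\beta_0,\gamma/\mu\}$, and its limit $\beta$ satisfies
$\Delta_n\le\mu\beta s_n$ for every $n$.
\end{remark}

The iterates are well defined by (C3) and Lemma \ref{growth}. If $y_n=x_n$, the
two subproblems coincide, so $x_{n+1}=x_n$ and $\lambda_{n+1}=\lambda_n$, and
further iterations repeat the same point. We may therefore ignore the stopping
criterion.

\begin{theorem}\label{main}
Suppose that {\rm(C1)--(C4)} hold and that $EP(f,C)\ne\emptyset$. Then the
sequence $\{x_n\}$ of Algorithm \ref{alg} converges to a point of $EP(f,C)$.
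\end{theorem}

\begin{proof}
Since $\beta_n\uparrow\beta$ and $\mu<1$, we can fix $N$ with
$\kappa:=\beta_N-\mu\beta>0$. Apply \eqref{three} to the first subproblem at the
point $x_{n+1}$, and to the second at an arbitrary $y\in C$:
\begin{align*}
f(x_n,y_n)+\beta_ns_n
 &\le f(x_n,x_{n+1})+\beta_nd^2(x_n,x_{n+1}),\\
f(y_n,x_{n+1})+\beta_nd^2(x_n,x_{n+1})+\beta_nd^2(x_{n+1},y)
 &\le f(y_n,y)+\beta_nd^2(x_n,y).
\end{align*}
Adding these and using $\Delta_n\le\mu\beta s_n$, we get
\begin{equation}\label{key}
0\le\kappa s_n\le f(y_n,y)+\beta_n\big[d^2(x_n,y)-d^2(x_{n+1},y)\big],
\quad\forall y\in C,\ n\ge N.
\end{equation}

Let $p$ be any solution. Then $f(y_n,p)\le0$ by (C1). So \eqref{key} with $y=p$
shows that $d(x_n,p)$ is nonincreasing for $n\ge N$, and hence converges. The
bracket then tends to $0$, and therefore $s_n\to0$.

In particular, $\{x_n\}$ is bounded, so a subsequence $\{x_{n_k}\}$ converges to
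some $x^*\in C$. Since $s_n\to0$, the points $y_{n_k}$ and $x_{n_k+1}$ also tend
to $x^*$. For each $y\in C$, the bracket in \eqref{key} thus tends to $0$ along
this subsequence, and (C4) gives $f(x^*,y)\ge\limsup_kf(y_{n_k},y)\ge0$.

So $x^*$ is a solution, and we may take $p=x^*$ above. Then $d(x_n,x^*)$
converges, and its limit is $0$ because $x_{n_k}\to x^*$.
\end{proof}

\begin{remark}
The whole proof consists of Lemma \ref{growth}, Remark \ref{stepsize} and the
three paragraphs above. Its only outside input is Proposition \ref{geometry}.

Inequality \eqref{key} plays the role of (10) in \cite{FTL}. The proof there
has a similar remark on the stepsizes and then runs through fifteen numbered
formulas, (3)--(17). It quotes a subdifferential characterization of proximal
points, a comparison law of cosines, which it applies four times, and a
convergence lemma for Fej\'er sequences. None of these is used here. Two steps
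that need repair also disappear: formula (3) there pairs vectors from different
tangent spaces, and the estimate before (17) is an upper bound where (16) needs
a lower one.

The saving over the metric proofs \cite{KM19,SV} is smaller, since they also
rest on \eqref{three}. They establish the descent inequality at solutions only.
They then identify cluster points by a second chain of estimates, which goes
through both subproblems again, and finish with an Opial-type argument suited to
their more general spaces. Here \eqref{key} serves both purposes, so the second
chain is absent. This description of the proofs in \cite{KM19,SV} is from
memory and has not been checked against their full texts. No result of those
papers is used here.
\end{remark}

\section{The $R$-linear rate of convergence}

Inequality \eqref{key} also yields the second theorem of \cite{FTL}. That paper
asserts without proof that a strongly pseudomonotone problem has a solution. We
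deduce this from the following existence theorem, which is used nowhere else.

\begin{proposition}[\cite{CLMM}; see also {\cite[Theorem 2.6]{KM21}}]
\label{exist}
Let $C\subset\M$ be closed and convex. Suppose that $f:C\times C\to\R$ satisfies
{\rm(C4)}, and that for each $x\in C$ we have $f(x,x)\ge0$ and the set
$\{y\in C:f(x,y)<0\}$ is convex. If there are a compact set $L\subset\M$ and a
point $u\in L\cap C$ with $f(x,u)<0$ for all $x\in C\setminus L$, then
$EP(f,C)\ne\emptyset$.
\end{proposition}

\begin{theorem}
Suppose that {\rm(C1)--(C4)} hold and that $f$ is strongly pseudomonotone. Then
\eqref{EP} has exactly one solution $\bar x$, and the sequence $\{x_n\}$ of
Algorithm \ref{alg} tends to $\bar x$ at an $R$-linear rate.
\end{theorem}

\begin{proof}
The set $L=\{x\in C:f(x_0,x)+\rho\,d^2(x_0,x)\le0\}$ contains $x_0$ and is
compact by Lemma \ref{growth}. Strong pseudomonotonicity gives $f(x,x_0)<0$ for
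$x\in C\setminus L$. So a solution $\bar x$ exists by Proposition \ref{exist}.

We have $f(y_n,\bar x)\le-\rho\,d^2(y_n,\bar x)$. Put
$c=\frac12\min\{\kappa,\rho\}$. For $n\ge N$, the triangle inequality,
\eqref{key} and $\beta_n\le\beta$ give
\[
c\,d^2(x_{n+1},\bar x)\le\kappa s_n+\rho\,d^2(y_n,\bar x)
\le\beta\big[d^2(x_n,\bar x)-d^2(x_{n+1},\bar x)\big].
\]
Hence
\[
d^2(x_n,\bar x)\le\Big(\frac{\beta}{\beta+c}\Big)^{n-N}d^2(x_N,\bar x),
\quad\forall n\ge N.
\]
Every solution is thus the limit of $\{x_n\}$, so there is only one.
\end{proof}

\section{Two examples}

The following examples show that neither the solvability assumption in Theorem
\ref{main} nor the index $N$ in its proof can be dropped. In both,
$\M=C=\R$.

\begin{example}\label{ex1}
Let $f(x,y)=y-x$. Then (C1)--(C4) hold, but $EP(f,C)=\emptyset$. Here
$\Delta_n=0$ for all $n$, and $x_n=x_0-n\lambda_0$ diverges.
\end{example}

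\begin{example}
Let $f(x,y)=x(y-x)$. Since $f(x,y)+f(y,x)=-(x-y)^2$ and
$f(x,z)-f(x,y)-f(y,z)=(x-y)(z-y)$, conditions (C1)--(C4) hold. The only solution
is $0$. For $x_0=1$ and $\lambda_0=2$ we find $y_0=-1$ and $x_1=3$. So the
distance to the solution may grow before the stepsize has adapted.
\end{example}

\section{Concluding remarks}

Both theorems of \cite{FTL} follow from the single inequality \eqref{key}. The
manifold enters the proof of Theorem \ref{main} only through Proposition
\ref{geometry}, so the same proof works in every CAT(0) space whose closed balls
are compact. In that proof, pseudomonotonicity is needed only in the weaker form
$f(y,p)\le0$ for $y\in C$ and $p\in EP(f,C)$.

\end{document}
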